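\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Kantorovich Duality + Translations =\\ A Short Proof of the Tight Log-Sobolev Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-Sobolev constant of a distribution governs how its small subsets
expand. Lee and Vempala showed, using stochastic localization, that this
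constant is $\Omega(1/D)$ when the distribution is isotropic, logconcave and
supported on a set of diameter $D$. We give a short proof of their theorem.
Its core is the inequality
\[
p(A)\,p(B)\le\exp\left(-\frac{d(A,B)^{2}}{81D}\right)
\]
for any two sets $A,B$, which we obtain by comparing an extremal pair for
Maurey's property $(\tau)$ with its own translates. This step needs only
Kantorovich duality, integration by parts and a one-dimensional tail bound;
the remaining steps are classical. We use no stochastic localization, no
moment map and no estimate on the KLS or thin-shell constants.
\end{abstract}

\section{Introduction}

Our aim is to give an elementary explanation of the optimal log-Sobolev
inequality for logconcave densities of bounded support. We begin with the two
parameters involved. Throughout, a density $p$ is identified with its measure,
all sets are Borel, $d(A,B)=\inf\{\norm{x-y}:x\in A,\,y\in B\}$, and
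$\gtrsim$ hides a positive universal constant. A density is \emph{isotropic}
if it has mean zero and identity covariance.

\begin{defn}
The \emph{log-Sobolev constant} $\rho_{p}$ is the best $\rho$ in the inequality
\[
\rho\int f^{2}\log f^{2}\,dp\le2\int\norm{\nabla f}^{2}dp
\qquad\text{for all smooth $f$ with }\int f^{2}dp=1.
\]
Writing $p(\partial S)$ for the boundary measure of $S$ (Section
\ref{sec:prelim}), the \emph{log-Cheeger constant} is
\[
\kappa_{p}=\inf_{0<p(S)\le1/2}\frac{p(\partial S)}{p(S)\sqrt{\log(1/p(S))}}.
\]
\end{defn}

These constants control the mixing of geometric random walks from a cold
start, which led Frieze and Kannan \cite{FK99} to ask how small they can be.
For logconcave $p$ whose support has diameter $D$, Kannan, Lov\'asz and
Montenegro \cite{KLM06} obtained $\kappa_{p}\gtrsim1/D$. In the isotropic case,
Lee and Vempala \cite{LV17} raised this to $\kappa_{p}\gtrsim1/\sqrt{D}$ and
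$\rho_{p}\gtrsim1/D$, and showed that truncated cones attain these orders.
Their proof runs Eldan's stochastic localization \cite{Eldan13} and controls
the covariance process with a Stieltjes barrier. It also takes as input their
earlier $n^{-1/4}$ bound for the Kannan--Lov\'asz--Simonovits (KLS) problem.

Later proofs are organized around the following result of E.~Milman.

\begin{thm}[\cite{Milman10}]\label{thm:milman}
Let $p$ be a logconcave density and $\alpha>0$. If
$p(A)\le2e^{-\alpha\,d(A,B)^{2}}$ for all $A,B$ with $p(B)\ge\frac12$, then
$\kappa_{p}\gtrsim\sqrt{\alpha}$ and $\rho_{p}\gtrsim\alpha$.
\end{thm}

The difficulty is then to prove concentration with $\alpha\gtrsim1/D$. One way
is again stochastic localization; see Bizeul \cite{Bizeul23}, Klartag and Lehec
\cite[Section 8]{KL25}, and Kook and Vempala \cite[Section 3.1]{KV25}. Another
goes through the Poincar\'e constant $C_{P}(p)$.

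\begin{thm}[\cite{KV25}]\label{thm:KV}
A logconcave density $p$ whose support has diameter $D$ satisfies
$\rho_{p}\gtrsim1/\big(D\sqrt{C_{P}(p)}\big)$.
\end{thm}

The KLS conjecture, that $C_{P}(p)=O(1)$ for isotropic logconcave $p$, was
proved in 2026 \cite{BK26,BKL26,SZ26}, and the Lee--Vempala bound is now a
corollary. This places the work inside the KLS theorem. The short proof of that
theorem presented by E.~Milman \cite{Milman26} uses the existence and
regularity of the moment map, Bochner identities for its Hessian metric, a
matrix Kato inequality, and the analysis of an extremal matrix field. We show
that much less is needed for the log-Sobolev bound.

\subsection{Results}

We give a new proof of the main theorem of \cite{LV17}.

\begin{thm}\label{thm:main}
Let $p$ be an isotropic logconcave density in $\Rn$ whose support has diameter
$D$. Then $\kappa_{p}\gtrsim1/\sqrt{D}$ and $\rho_{p}\gtrsim1/D$.
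\end{thm}

The new part is a direct proof of concentration, with an explicit constant and
without assuming isotropy.

\begin{thm}\label{thm:dist}
Let $p$ be a logconcave density in $\Rn$ whose support has diameter $D$, and
let $\sigma^{2}$ be the largest eigenvalue of its covariance matrix. For all
nonempty $A,B\subseteq\Rn$,
\[
p(A)\,p(B)\le\exp\left(-\frac{d(A,B)^{2}}{81\,\sigma D}\right).
\]
\end{thm}

Theorem \ref{thm:main} is immediate from Theorems \ref{thm:dist} and
\ref{thm:milman}. A reader who grants Milman's theorem, as the later proofs
above do, needs only Sections \ref{sec:dist} and \ref{sec:pair}. We do not
assume it, and prove the version we need in Section \ref{sec:boundary}. This
also recovers the finer isoperimetric inequality of \cite{LV17} (Theorem
\ref{thm:iso}). In Section \ref{sec:conseq} we deduce their large deviation
bound for Lipschitz functions.

\section{Approach: Translating an extremal pair}

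We replace the two sets by two functions, as in Maurey's property $(\tau)$
\cite{Maurey91}.

\begin{defn}\label{def:J}
Fix a density $q$ and a cost $c:\Rn\to[0,\infty)$. A pair $(f,g)$ of bounded
Borel functions is \emph{admissible} if $f(x)+g(y)\le c(x-y)$ for all
$x,y\in\Rn$. Its \emph{value} is
\[
J(f,g)=\log\int e^{f}dq+\log\int e^{g}dq.
\]
\end{defn}

Two large sets that are far apart produce a pair of positive value. We study a
pair of maximum value, in three steps.

\begin{enumerate}
\item By first-order optimality, $f$ and $g$ are Kantorovich potentials for a
coupling $(X,Y)$ of the densities proportional to $e^{f}q$ and $e^{g}q$.
\item The cost depends only on $x-y$, so translating $f$ and $g$ together keeps
them admissible. Second-order optimality under translations gives a lower bound
on the length of the \emph{mean} of $\nabla c(X-Y)$ (Lemma \ref{lem:pair}).
\item A mean is a single vector, so its length can be bounded above by looking
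at one-dimensional marginals. We take $q$ to be $p$ times one fixed Gaussian
factor, and comparing the two bounds gives Theorem \ref{thm:dist}.
\end{enumerate}

The closest earlier argument is Klartag's proof of the improved Lichnerowicz
inequality \cite[Proposition 2.3]{Klartag23}. He shows by Bochner's formula
that the gradient of the first eigenfunction of a strongly logconcave measure
has a large mean, and bounds that mean by the covariance. Steps 2 and 3 are
modeled on his argument. Step 1 is a form of the variational approach to
transport inequalities of Fontbona, Gozlan and Jabir \cite{FGJ15}. What we add
is the translation argument, which gives a nonlinear version of Klartag's
estimate, and a choice of cost that makes it effective for sets of arbitrarily
small measure.

\section{Preliminaries}\label{sec:prelim}

We list the classical facts on which the proof depends.

\subsection{Transport and diffusion}

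\begin{thm}[{Kantorovich duality \cite[Theorem 1.3]{Villani03}}]\label{thm:kant}
Let $c\ge0$ be bounded and continuous, and let $\nu_{1},\nu_{2}$ be probability
measures on $\Rn$. The minimum of $\E\,c(X-Y)$ over couplings of
$X\sim\nu_{1}$ and $Y\sim\nu_{2}$ is attained. It equals the supremum of
$\int f\,d\nu_{1}+\int g\,d\nu_{2}$ over admissible pairs.
\end{thm}

The next lemma is used only in Section \ref{sec:boundary}.

\begin{lem}[{Gradient bounds \cite[Theorems 3.2.4 and 5.5.2]{BGL14}}]\label{lem:semigroup}
Let $\mu$ be a smooth positive logconcave density on $\Rn$, and let $P_{s}$ be
the $\mu$-reversible Markov semigroup generated by
$\Delta+\ip{\nabla\log\mu}{\nabla}$. If $f$ is bounded and Lipschitz with
$\inf f>0$, then for $s>0$,
\[
\norm{\nabla P_{s}f}\le P_{s}\norm{\nabla f}
\qquad\text{and}\qquad
s\,\frac{\norm{\nabla P_{s}f}^{2}}{P_{s}f}\le P_{s}(f\log f)-P_{s}f\log P_{s}f.
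\]
\end{lem}

\subsection{Logconcave densities and boundary measure}

Marginals and convolutions of logconcave densities are logconcave, by the
Pr\'ekopa--Leindler inequality. In one dimension we have the following.

\begin{lem}[{Exponential tail \cite[Section 5]{LovaszV07}}]\label{lem:tail}
If a real random variable $\xi$ has a logconcave density and $\E\xi^{2}\le1$,
then $\P(|\xi|>s)\le e^{1-s}$ for all $s\ge0$.
\end{lem}

We define $p(\partial S)$ as the infimum of
$\liminf_{j}\int\norm{\nabla f_{j}}dp$ over sequences of Lipschitz functions
$f_{j}$ converging to $1_{S}$ in $L^{1}(p)$. This is the usual weighted
perimeter, and it is the same for $S$ and its complement. The functions
$(1-d(x,S)/h)_{+}$ with $h\to0$ show that it is at most the outer Minkowski
content of $S$, so our lower bounds hold for that notion too. The passage from
sets to functions requires no convexity.

\begin{thm}[\cite{Ledoux94}]\label{thm:ledoux}
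Every density $p$ in $\Rn$ satisfies $\rho_{p}\gtrsim\kappa_{p}^{2}$.
\end{thm}

\section{Main proof}

We will obtain Theorem \ref{thm:main} from the following inequality, whose
isotropic case is the finer form proved in \cite{LV17}.

\begin{thm}\label{thm:iso}
Let $p,D,\sigma$ be as in Theorem \ref{thm:dist}. If $0<p(S)\le\frac12$, then
\[
p(\partial S)\gtrsim
\left(\frac{\log(1/p(S))}{D}+\sqrt{\frac{\log(1/p(S))}{\sigma D}}\right)p(S).
\]
\end{thm}

\subsection{Bounding the distance between two sets}\label{sec:dist}

The next lemma records what we need from an extremal pair. Its proof is in
Section \ref{sec:pair}.

\begin{lem}\label{lem:pair}
Let $q\in C^{\infty}(\Rn)$ be a compactly supported density, and write
$V=-\log q$ on $\{q>0\}$. Let $c:\Rn\to[0,K]$ be smooth with bounded gradient.
There are jointly distributed random vectors $X,Y$, each with a density at most
$e^{K}q$, such that
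\begin{equation}\label{eq:value}
\E\,c(X-Y)\ge\sup_{(f,g)\text{ admissible}}J(f,g)
\end{equation}
and, with $W=\nabla c(X-Y)$,
\begin{equation}\label{eq:second}
\E\ip{W}{\nabla V(X)-\nabla V(Y)}\le2\norm{\E W}^{2}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
We may assume that $p\in C^{\infty}(\Rn)$. Indeed, convolve $p$ with the
logconcave bump $\exp(-1/(1-\norm{x}^{2}))1_{\norm{x}<1}$, scaled to radius
$\varepsilon$ and normalized. As $\varepsilon\to0$, the quantities $p(A)$,
$p(B)$, $\sigma$ and $D$ converge to their original values. After translating
and scaling, $p$ has mean zero and $\sigma=1$. In particular $\norm{x}\le D$ on
its support.

Put $r=d(A,B)$ and $p(A)p(B)=e^{-k}$. We must show that $r^{2}\le81kD$, and may
assume $r>0$ and $k<\infty$. Then $A$ and $B$ are disjoint, so $k\ge\log4>1$.
Define
\[
q(x)\propto e^{-k\norm{x}^{2}/D^{2}}p(x),
\qquad
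c(u)=5k\left(1-e^{-\norm{u}^{4}/r^{4}}\right).
\]
Then $e^{-k}p\le q\le e^{k}p$, and $\nabla^{2}V\succeq\frac{2k}{D^{2}}I$ on the
convex set $\{q>0\}$. Also,
\begin{equation}\label{eq:a}
\nabla c(u)=a(u)\,u,\qquad\text{where}\quad
a(u)=\frac{20k}{r^{4}}\norm{u}^{2}e^{-\norm{u}^{4}/r^{4}}
\le\frac{20k}{r^{4}}\norm{u}^{2}.
\end{equation}
Take $X,Y,W$ from Lemma \ref{lem:pair} with $K=5k$, and set $U=X-Y$ and
$m=\E\,a(U)\norm{U}^{2}$.

First, $m>0$. To see this, let $b=5k(1-1/e)>3k$. The pair
$(b1_{A},\,-b1_{\Rn\setminus B})$ is admissible, since $c(x-y)\ge b$ for
$x\in A$ and $y\in B$. Its value is at least $b+\log(q(A)q(B))\ge b-3k>0$. By
\eqref{eq:value}, $U$ is not almost surely zero.

Next, the convexity of $V$ gives
$\ip{U}{\nabla V(X)-\nabla V(Y)}\ge\frac{2k}{D^{2}}\norm{U}^{2}$. Since
$W=a(U)U$ with $a\ge0$, inequality \eqref{eq:second} yields
\begin{equation}\label{eq:lower}
\norm{\E W}^{2}\ge\frac{k}{D^{2}}\,m.
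\end{equation}

Finally, choose a unit vector $\theta$ with $\norm{\E W}=\ip{\E W}{\theta}$.
The density of $X$ is at most $e^{6k}p$, so Lemma \ref{lem:tail} gives
$\P(|\ip{X}{\theta}|>6k+1+s)\le e^{-s}$ for $s\ge0$. Hence $\ip{X}{\theta}$ has
$L^{2}$ norm at most $6k+1+\sqrt{2}\le9k$, and so does $\ip{Y}{\theta}$. By
Cauchy--Schwarz and \eqref{eq:a},
\begin{equation}\label{eq:upper}
\norm{\E W}^{2}\le\E\,a(U)^{2}\cdot\E\ip{U}{\theta}^{2}
\le\frac{20k}{r^{4}}\,m\cdot(18k)^{2}.
\end{equation}
Comparing \eqref{eq:lower} with \eqref{eq:upper} and cancelling $m$, we get
$r^{4}\le6480\,k^{2}D^{2}\le(81kD)^{2}$.
\end{proof}

\begin{rem*}
Two features of the cost matter. It is bounded by $O(k)$, which keeps the
densities of $X$ and $Y$ below $e^{O(k)}p$. It vanishes to fourth order at the
origin, which makes the same quantity $m$ appear in \eqref{eq:lower} and
\eqref{eq:upper}.
\end{rem*}

\subsection{Calculus with an extremal pair}\label{sec:pair}

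\begin{proof}[Proof of Lemma \ref{lem:pair}]
\emph{Existence.} Given an admissible pair, replace $f$ by
$\inf_{y}\{c(\cdot-y)-g(y)\}$, and then $g$ by $\inf_{x}\{c(x-\cdot)-f(x)\}$.
The pair stays admissible and neither function decreases. Both functions now
have Lipschitz constant at most $\sup\norm{\nabla c}$ and oscillation at most
$K$. Adding opposite constants to them, we may assume $f(0)=0$, and then
$|f|,|g|\le K$. By Arzel\`a--Ascoli, $J$ attains its supremum at an admissible
pair $(f,g)$ with the same bounds. Let $\nu_{1}\propto e^{f}q$ and
$\nu_{2}\propto e^{g}q$ be the corresponding densities. By the oscillation
bound, both are at most $e^{K}q$.

\emph{First variation.} For any admissible $(\tilde f,\tilde g)$, Jensen's
inequality gives
\[
\int(\tilde f-f)\,d\nu_{1}+\int(\tilde g-g)\,d\nu_{2}
\le\log\int e^{\tilde f-f}d\nu_{1}+\log\int e^{\tilde g-g}d\nu_{2}
=J(\tilde f,\tilde g)-J(f,g)\le0.
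\]
Thus $(f,g)$ attains the supremum in Theorem \ref{thm:kant}, and an optimal
coupling of $X\sim\nu_{1}$ and $Y\sim\nu_{2}$ satisfies
\[
f(X)+g(Y)=c(X-Y)\qquad\text{almost surely.}
\]
The difference $\E f(X)-\log\int e^{f}dq$ is the relative entropy of $\nu_{1}$
with respect to $q$, so it is nonnegative. The same holds for $g$, and
\eqref{eq:value} follows.

Since $X$ and $Y$ have densities, the Lipschitz functions $f$ and $g$ are
almost surely differentiable at $X$ and $Y$ respectively. The nonnegative
function $c(x-y)-f(x)-g(y)$ vanishes at $(X,Y)$, so its gradient does too:
\begin{equation}\label{eq:grad}
\nabla f(X)=W,\qquad\nabla g(Y)=-W.
\end{equation}

\emph{Second variation.} For $z\in\Rn$ let
\[
F(z)=\int e^{f(x-z)}q(x)\,dx=\int e^{f(x)}q(x+z)\,dx,
\]
and define $G(z)$ in the same way from $g$. The second expression shows that
$F$ is smooth. We have $\nabla q=-q\nabla V$ on $\{q>0\}$ and $\nabla q=0$
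elsewhere. Integrating by parts once and using \eqref{eq:grad},
\begin{align*}
\nabla F(0)&=\int e^{f}\,\nabla q\,dx=-\int e^{f}q\,\nabla f\,dx=-F(0)\,\E W,\\
\Delta F(0)&=\int e^{f}\,\Delta q\,dx=-\int e^{f}\ip{\nabla f}{\nabla q}dx
=F(0)\,\E\ip{W}{\nabla V(X)}.
\end{align*}
The computation for $G$ is identical, with $-W$ and $Y$ in place of $W$ and
$X$. Therefore
\[
\Delta(\log F+\log G)(0)=\E\ip{W}{\nabla V(X)-\nabla V(Y)}-2\norm{\E W}^{2}.
\]
For every $z$, the pair $(f(\cdot-z),g(\cdot-z))$ is admissible and has value
$\log F(z)+\log G(z)$. This function of $z$ is thus maximal at $0$, where its
Laplacian must be nonpositive. This is \eqref{eq:second}.
\end{proof}

\subsection{Bounding the boundary measure}\label{sec:boundary}

The following is a single-scale form of Milman's theorem \cite{Milman10}. The
proof adapts Ledoux's semigroup argument \cite{Ledoux11}. We track essentially
the function $u\sqrt{\log(e/u)}$, which Lee and Vempala \cite{LV17} follow
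along stochastic localization.

\begin{lem}\label{lem:boundary}
Let $p$ be a logconcave density, let $v=p(S)\in(0,\frac12]$, and let $r>0$.
Suppose that $d(A,B)\le r$ whenever $p(A),p(B)\ge v/4$. Then
$p(\partial S)\gtrsim\frac{v}{r}\log\frac1v$.
\end{lem}

\begin{proof}
Put $k=\log(1/v)$ and $\psi(u)=u\big(\sqrt{\log(e/u)}-1\big)$. The function
$\psi$ is continuous and nonnegative on $[0,1]$ and vanishes at both ends.
Writing $\ell=\log(e/u)\ge1$,
\[
0\le-\psi''(u)=\frac{1}{u}\left(\frac{1}{2\ell^{1/2}}+\frac{1}{4\ell^{3/2}}\right)
\le\frac{1}{u\sqrt{\log(e/u)}}.
\]
It suffices to prove that
\begin{equation}\label{eq:functional}
\int\psi(f)\,dp+\frac{10r}{\sqrt{k}}\int\norm{\nabla f}dp\gtrsim v\sqrt{k}
\end{equation}
for every Lipschitz $f$ that takes values in a compact subinterval of $(0,1)$
and satisfies $|\int f\,dp-v|<v/20$. Indeed, given $f_{j}\to1_{S}$ in
$L^{1}(p)$, we apply \eqref{eq:functional} to $f_{j}$ truncated to
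$[1/j,1-1/j]$, and the first term tends to zero.

Fix such an $f$ and let $\mu=p*N(0,\varepsilon I)$. As $\mu\to p$ in $L^{1}$,
it is enough to prove \eqref{eq:functional} with $\mu$ in place of $p$ for all
small $\varepsilon$. For such $\varepsilon$ we have $|\int f\,d\mu-v|<v/20$,
and the Gaussian has norm above $r$ with probability at most $v/4$. So if
$\mu(A)\ge v/2$, the closed $r$-neighborhood of $A$ has $p$-measure at least
$v/4$. Consequently
\begin{equation}\label{eq:3r}
\mu(A),\mu(B)\ge v/2\quad\Longrightarrow\quad d(A,B)\le3r.
\end{equation}

Let $u_{s}=P_{s}f$. Since $f\log f\le0$, Lemma \ref{lem:semigroup} gives
\begin{equation}\label{eq:us}
\int\norm{\nabla u_{s}}d\mu\le\int\norm{\nabla f}d\mu,
\qquad
\norm{\nabla u_{s}}\le u_{s}\sqrt{\frac{\log(1/u_{s})}{s}}.
\end{equation}
Hence
\[
\frac{d}{ds}\int\psi(u_{s})\,d\mu=-\int\psi''(u_{s})\norm{\nabla u_{s}}^{2}d\mu
\le\frac{1}{\sqrt{s}}\int\norm{\nabla f}d\mu.
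\]
Integrating up to $T=25r^{2}/k$, we see that the left side of
\eqref{eq:functional}, for $\mu$, is at least $\int\psi(u_{T})\,d\mu$.

By \eqref{eq:us}, the function $\sqrt{\log(1/u_{T})}$ is
$\frac{1}{2\sqrt{T}}$-Lipschitz. So the sets $A=\{u_{T}\ge v^{1/8}\}$ and
$B=\{u_{T}\le v^{1/2}\}$ satisfy
\[
d(A,B)\ge2\sqrt{T}\left(\sqrt{k/2}-\sqrt{k/8}\right)=\frac{5r}{\sqrt{2}}>3r.
\]
Markov's inequality gives $\mu(B)\ge1-1.05\sqrt{v}\ge\frac14\ge v/2$, and so
$\mu(A)<v/2$ by \eqref{eq:3r}. Since $u_{T}\le1$ and $k\ge\log2$,
\[
\int\psi(u_{T})\,d\mu
\ge\left(\sqrt{1+k/8}-1\right)\int_{\Rn\setminus A}u_{T}\,d\mu
\ge\left(\sqrt{1+k/8}-1\right)\cdot0.45\,v\gtrsim v\sqrt{k}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorems \ref{thm:iso} and \ref{thm:main}]
Let $v=p(S)=e^{-k}\le\frac12$, and suppose that $p(A),p(B)\ge v/4$. As
$v/4\ge v^{3}$, Theorem \ref{thm:dist} gives $d(A,B)\le9\sqrt{6\sigma Dk}$.
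Both sets meet the support of $p$, so also $d(A,B)\le D$. Lemma
\ref{lem:boundary} now yields
\[
p(\partial S)\gtrsim\frac{vk}{\min\{D,\sqrt{\sigma Dk}\}}
\gtrsim\left(\frac{k}{D}+\sqrt{\frac{k}{\sigma D}}\right)v,
\]
which is Theorem \ref{thm:iso}. For isotropic $p$ we have $\sigma=1$, and the
second term gives $\kappa_{p}\gtrsim1/\sqrt{D}$. By Theorem \ref{thm:ledoux},
$\rho_{p}\gtrsim1/D$.
\end{proof}

\section{A consequence for densities of unbounded support}\label{sec:conseq}

Lee and Vempala \cite{LV17} derive a large deviation inequality by integrating
their isoperimetric bound. It can be read off directly from Theorem
\ref{thm:dist}, in the following form. The case $g(x)=\norm{x}$ and
$t\gtrsim\sqrt{n}$ is the inequality of Paouris \cite{Paouris06}.

\begin{thm}
Let $p$ be any isotropic logconcave density in $\Rn$, and let $g$ be
$1$-Lipschitz with median $M$. For all $t>0$,
\[
\P_{x\sim p}\left(|g(x)-M|\ge t\right)
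\le10\exp\left(-\frac{t^{2}}{400\,(t+\sqrt{n})}\right).
\]
\end{thm}

\begin{proof}
Denote the exponential on the right by $\delta$. The set
$B=\{g\le M\}\cap\{\norm{x}\le2\sqrt{n}\}$ has measure at least $\frac14$, by
Markov's inequality. The sets $A_{j}=\{x:jt\le d(x,B)<(j+1)t\}$ for $j\ge1$
cover $\{g\ge M+t\}$.

Condition $p$ on the ball of radius $2j(t+\sqrt{n})$ about the origin. This
ball contains $A_{j}$ and $B$ and has measure at least $\frac34$. The
conditioned density is therefore logconcave with $\sigma^{2}\le\frac43$ and
$D\le4j(t+\sqrt{n})$, and it gives $A_{j}$ and $B$ at least their original
measures. Theorem \ref{thm:dist} shows that $p(A_{j})\le4\delta^{j}$. Summing
over $j$,
\[
p(\{g\ge M+t\})\le\min\left\{1,\frac{4\delta}{1-\delta}\right\}\le5\delta.
\]
The same argument applies to $-g$.
\end{proof}

\end{document}
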